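# A short convergence proof for stochastic optimisation with inexact Markov chain Monte Carlo. Application to the SOUL algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SOUL algorithm maximises an intractable marginal likelihood by a projected stochastic gradient method driven by a biased Markov chain. For convex objectives, De Bortoli, Durmus, Pereyra and Vidal proved almost sure convergence, with a rate, for both increasing and fixed batch sizes. We give one short proof for the two regimes. A scalar correction turns the squared distance to a minimiser into a supermartingale, up to summable errors. The change in this correction between iterations is bounded by the triangle inequality in the first regime and by a resolvent identity in the second. The only limit theorem required is Doob's. For fixed batch size, the proof also works under weaker step size conditions.

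## 1 Introduction

In latent variable models, the gradient of the marginal log-likelihood is an expectation under a posterior distribution that depends on the parameter. Stochastic approximation (SA) methods replace this expectation by an average along a Markov chain [2, 10]. For convex objectives and kernels that leave the posterior invariant, convergence was established by Atchadé, Fort and Moulines [1].

De Bortoli, Durmus, Pereyra and Vidal [5] extended this theory to inexact kernels, such as the unadjusted Langevin algorithm. These kernels depend on a discretisation step $\gamma$. Their bias vanishes as $\gamma\to0$, but their mixing time grows like $1/\gamma$. The main result of [5] is that the iterates still converge almost surely to a minimiser, with a rate for the objective values. It is stated for increasing batch sizes (Theorem 1 there) and for a fixed batch size (Theorem 3). The theory was later applied to proximal samplers in [6].

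The proof in [5] is the only one we know. It checks the hypotheses of [1, Theorems 2 and 3] separately in each regime, through nine lemmas. With increasing batches, each batch is split into thinned subchains, which are analysed with a Poisson equation. With a fixed batch, the noise is split into four series. One of them requires the regularity of the Poisson solution, which is obtained by comparing first the invariant distributions and then all the powers of two kernels. Other treatments of this regularity also expand differences of powers [3, 11].

We prove both theorems with a single supermartingale. The noise is not split into series, and no martingale variance or summation by parts is needed. The batch variance is bounded by expanding a square. Finally, we normalise the Poisson solution to vanish at a fixed point. The difference of two solutions then satisfies an exact identity, (14) below, in which no invariant distribution appears.

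The individual tools are not new.

- Correcting a Lyapunov function by a Poisson solution is an instance of the perturbed test function method [10]; see also [2]. The closest recent use is by Liu, Xie and Zhang [12]. They consider a contractive mean field and one fixed kernel, and assume that the Poisson solution is Lipschitz in the parameter.
- Identity (14) is a form of the perturbation formula for the fundamental matrix [15]; see [8] for perturbation theory on general state spaces. The normalisation is the usual one for relative value functions [13].
- Lemma 6, which we reprove, is the inequality behind [1, Theorem 3].
- The passage from a supermartingale to convergence of the iterates follows [14, 4].

Our contribution is to combine these tools so that both regimes follow from one inequality, with the required dependence on $\gamma$.

Section 2 describes the algorithm. Section 3 states the results and their consequence for Langevin kernels. The proofs are in Appendix A, and Appendix B discusses one assumption.

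## 2 The stochastic approximation scheme

The aim is to minimise a function $f$ over $\Theta\subset\mathbb R^{d_\Theta}$, where $\nabla f(\theta)$ is the mean of a function $H_\theta$ under a distribution $\pi_\theta$ on $\mathbb R^d$. In maximum marginal likelihood estimation, $f(\theta)=-\log p(y|\theta)$, $H_\theta(x)=-\nabla_\theta\log p(x,y|\theta)$, and $\pi_\theta$ is the posterior of $x$.

For $\gamma\in(0,\bar\gamma]$ and $\theta\in\Theta$, let $K_{\gamma,\theta}$ be a Markov kernel on $\mathbb R^d$, jointly measurable in $\theta$ and the starting point. Fix positive step sizes $(\delta_n)_{n\ge0}$ and $(\gamma_n)_{n\ge0}$, and positive integer batch sizes $(m_n)_{n\ge0}$.

The algorithm starts from $\theta_0\in\Theta$ and $Y_0\in\mathbb R^d$. Let $\mathcal G_n$ be the $\sigma$-field generated by $\theta_0$, $Y_0$ and the batches of index less than $n$. Given $\mathcal G_n$, the batch $(X_k^n)_{0\le k\le m_n}$ is a Markov chain with kernel $K_{\gamma_n,\theta_n}$ started at $X_0^n=Y_n$. Then
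$$
\theta_{n+1}=\Pi_\Theta\Big[\theta_n-\frac{\delta_{n+1}}{m_n}\sum_{k=1}^{m_n}H_{\theta_n}(X_k^n)\Big],\qquad Y_{n+1}=X^n_{m_n},
\tag{1}
$$
where $\Pi_\Theta$ is the Euclidean projection. SOUL is the case where $K_{\gamma,\theta}(x,\cdot)$ is Gaussian with mean $x+\gamma\nabla_x\log\pi_\theta(x)$ and covariance $2\gamma I_d$.

## 3 Theoretical convergence analysis

### 3.1 Notation and conventions

Throughout, $V:\mathbb R^d\to[1,\infty)$ is a fixed measurable function. For a real or vector valued measurable function $g$, a signed measure $\xi$ and $a>0$, set
$$
|g|_a=\sup_x\frac{\|g(x)\|}{V^a(x)},\qquad \|\xi\|_{V^a}=\int V^a\,\mathrm d|\xi| .
$$
Thus $\|\xi(g)\|\le\|\xi\|_{V^a}|g|_a$ and $|g|_{1/2}\le|g|_{1/4}$.

The letter $C$ denotes a finite deterministic constant that may change from line to line. It depends only on the quantities $M_\Theta,A,\rho,\bar\gamma,\bar V$ below. In the fixed batch setting it may also depend on $L_H$ and $\sup_\Theta\|\nabla f\|$.

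### 3.2 Stochastic optimisation with inexact kernels

We keep the labels of [5]. The first four assumptions concern the objective.

**A1.** $\Theta$ is convex and compact, and $\|\theta\|\le M_\Theta$ on $\Theta$.

**A2.** $f$ is continuously differentiable on a neighbourhood of $\Theta$, and $\nabla f$ is $L_f$-Lipschitz on $\Theta$.

**A3.** The map $(\theta,x)\mapsto H_\theta(x)$ is measurable, $H_\theta$ is $\pi_\theta$-integrable, and $\nabla f(\theta)=\pi_\theta(H_\theta)$ on $\Theta$.

**A4.** There is $L_H\ge0$ with $|H_{\theta_1}-H_{\theta_2}|_{1/2}\le L_H\|\theta_1-\theta_2\|$ for all $\theta_1,\theta_2\in\Theta$.

The other two concern the sampler.

**H1.** The following hold for some $A\ge1$, $\rho\in(0,1)$ and nonnegative function $\Psi$.

(i) $\bar V:=\sup_{n\ge0,\;0\le k\le m_n}\mathbb E[V(X_k^n)]<\infty$.

(ii) Each $K_{\gamma,\theta}$ has an invariant distribution $\pi_{\gamma,\theta}$, and $\|K^k_{\gamma,\theta}(x,\cdot)-\pi_{\gamma,\theta}\|_V\le A\rho^{k\gamma}V(x)$ for all $k\ge0$ and $x$.

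(iii) $\|\pi_{\gamma,\theta}-\pi_\theta\|_{V^{1/2}}\le\Psi(\gamma)$ for all $\gamma$ and $\theta$.

**H2.** There are nonnegative functions $\Lambda_1,\Lambda_2$ such that, for $0<\gamma_2\le\gamma_1\le\bar\gamma$, $\theta_1,\theta_2\in\Theta$ and $x\in\mathbb R^d$,
$$
\|K_{\gamma_1,\theta_1}(x,\cdot)-K_{\gamma_2,\theta_2}(x,\cdot)\|_{V^{1/4}}
\le\big[\Lambda_1(\gamma_1,\gamma_2)+\Lambda_2(\gamma_1,\gamma_2)\|\theta_1-\theta_2\|\big]V^{1/2}(x).
$$

We have retained only the parts of the assumptions of [5] that we use. In the notation of that paper, H1 holds with $A=A_2$ and $\bar V\le A_1\mathbb E[V(X_0^0)]$, and H2 is the case of exponent $1/4$.

In [5], H2 is printed with $\gamma_2<\gamma_1$ but is applied to non-increasing sequences, including constant ones. We therefore include equality. It is used only when $\gamma_{n+1}=\gamma_n$, and Appendix B shows that it cannot then be omitted.

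### 3.3 Main results

The following hypotheses are in force in all four theorems: **A1–A3 and H1 hold, $f$ is convex, and $(\delta_n)$ and $(\gamma_n)$ are non-increasing with $\delta_nL_f\le1$ and $\gamma_n\le\bar\gamma$.** The theorems are numbered as in [5]. Write
$$
r_n=\frac{\delta_{n+1}}{m_n\gamma_n},\qquad R_n=\sum_{k=1}^n\delta_k\Big\{f(\theta_k)-\min_\Theta f\Big\}.
$$

**Theorem 1 (Increasing batch size, almost sure convergence).** *Suppose that $|H_\theta|_{1/2}\le1$ for all $\theta\in\Theta$, that*
$$
\sum_n\delta_{n+1}=\infty,\qquad\sum_n\delta_{n+1}\Psi(\gamma_n)<\infty,
\tag{2}
$$
*and that $\sum_nr_n<\infty$. Then, almost surely:*

*(a) $(\theta_n)$ converges to a point of $\operatorname{argmin}_\Theta f$;*

*(b) $R_\infty=\sup_nR_n$ is finite, so that for every $n\ge1$,*
$$
\frac{\sum_{k=1}^n\delta_kf(\theta_k)}{\sum_{k=1}^n\delta_k}-\min_\Theta f\le\frac{R_\infty}{\sum_{k=1}^n\delta_k}.
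$$

The same argument gives a bound in expectation, with no summability condition.

**Theorem 2 (Increasing batch size, bound in expectation).** *If $|H_\theta|_{1/2}\le1$ for all $\theta\in\Theta$, then for $n\ge1$,*
$$
\mathbb E[R_n]\le2M_\Theta^2+\sum_{k=0}^{n-1}\Big\{2M_\Theta\delta_{k+1}\Psi(\gamma_k)+2\delta_{k+1}^2\Psi(\gamma_k)^2+C(1+\delta_{k+1})r_k\Big\}.
$$

*Proof of Theorems 1 and 2.* See Appendix A.3. ∎

When $m_n=1$, the condition $\sum_n r_n<\infty$ is incompatible with (2), and regularity of the kernels takes its place. Under H2, set
$$
\lambda_n=\Lambda_1(\gamma_n,\gamma_{n+1})+\delta_{n+1}\Lambda_2(\gamma_n,\gamma_{n+1}),\qquad
q_n=\frac1{\gamma_n}\Big\{\delta_{n+1}-\delta_{n+2}+\delta_{n+1}^2+\frac{\delta_{n+1}\lambda_n}{\gamma_{n+1}}\Big\}.
$$

**Theorem 3 (Fixed batch size, almost sure convergence).** *Let $m_n=1$ for all $n$. Suppose that A4, H2 and (2) hold, that $|H_\theta|_{1/4}\le1$ for all $\theta\in\Theta$, and that*
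$$
\sup_n\frac{|\delta_{n+1}-\delta_n|}{\delta_n^2}<\infty,\qquad
\sum_n\frac{\delta_{n+1}^2}{\gamma_n^2}<\infty,\qquad
\sum_n\frac{\delta_{n+1}\lambda_n}{\gamma_{n+1}^2}<\infty .
\tag{3}
$$
*Then conclusions (a) and (b) of Theorem 1 hold almost surely. They remain true if (3) is weakened to*
$$
\sum_n(q_n+r_n^4)<\infty .
\tag{4}
$$

**Theorem 4 (Fixed batch size, bound in expectation).** *Let $m_n=1$ for all $n$. If A4 and H2 hold and $|H_\theta|_{1/4}\le1$ for all $\theta\in\Theta$, then for $n\ge1$,*
$$
\mathbb E[R_n]\le2M_\Theta^2+2M_\Theta\sum_{k=0}^{n-1}\delta_{k+1}\Psi(\gamma_k)+C\Big(r_0+r_{n-1}+\sum_{k=0}^{n-1}q_k\Big).
$$

*Proof of Theorems 3 and 4.* See Appendix A.4. ∎

Theorem 1, and Theorem 3 under (3), contain the corresponding theorems of [5] in full. Theorems 2 and 4 are the counterparts of its bounds in expectation, with different constants and boundary terms. The variance term $\sum_k\delta_{k+1}r_k$ in Theorem 2 also arises from [5, Lemma 12], although it is absent from the bound displayed in [5, Theorem 2].

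### 3.4 Application to SOUL

For the Langevin kernel, H1 and H2 are verified in [5, Theorems 5 and 6] under smoothness and tail conditions on $\log\pi_\theta$, with
$$
\Psi(\gamma)=O(\gamma^{1/2}),\qquad\Lambda_1(\gamma_1,\gamma_2)=O(\gamma_1/\gamma_2-1),\qquad\Lambda_2(\gamma_1,\gamma_2)=O(\gamma_2^{1/2}).
$$
That verification concerns the sampler. It is neither reproved here nor used in our proofs.

For any kernels with these orders, take $\delta_n=\delta_0(n+1)^{-\alpha}$, $\gamma_n=\gamma_0(n+1)^{-\beta}$ and $m_n=1$, with $0<\alpha\le1$ and $\beta>0$. Then
$$
q_n=O\big(n^{2\beta-\alpha-1}+n^{3\beta/2-2\alpha}\big).
$$
Conditions (2) and (4) hold whenever
$$
2(1-\alpha)<\beta<\alpha/2 .
$$
Indeed, this interval is non-empty exactly when $\alpha>4/5$. On it we have $\alpha+\beta/2>1$, $2\beta<\alpha$, $2\alpha-3\beta/2>5\alpha/4>1$ and $4(\alpha-\beta)>1$. The range obtained in [5] is $2(1-\alpha)<\beta<\alpha-1/2$, which requires $\alpha>5/6$.

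## Appendix A. Postponed proofs

The standing hypotheses of Section 3.3 apply throughout. We also assume $|H_\theta|_{1/2}\le1$, which holds in all four theorems.

We use Doob's convergence theorem in the following form: a supermartingale $(S_n)$ with $\sup_n\mathbb E[S_n^-]<\infty$ converges almost surely to a finite limit [7, Section 4.2]. We also use that $\Pi_\Theta$ is 1-Lipschitz and satisfies $\langle z-\Pi_\Theta z,\theta-\Pi_\Theta z\rangle\le0$ for all $z$ and all $\theta\in\Theta$ [9].

### A.1 Two technical lemmas

Fix $o\in\mathbb R^d$ with $V(o)\le\bar V$. Such a point exists because $\mathbb E[V(Y_0)]\le\bar V$.

**Lemma 5.** *Let $K=K_{\gamma,\theta}$, $\mu=\pi_{\gamma,\theta}$, $a\in\{1/4,1/2\}$ and $|g|_a<\infty$. Then*
$$
|K^kg-\mu(g)|_a\le2A\rho^{k\gamma/4}|g|_a\quad(k\ge0),\qquad\sum_{k\ge0}\rho^{k\gamma/4}\le C/\gamma .
\tag{5}
$$
*The linear operator $Gg=\sum_{k\ge0}\{K^kg-K^kg(o)\}$ vanishes on constants and satisfies $Gg(o)=0$ and*
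$$
|Gg|_a\le C|g|_a/\gamma,\qquad(I-K)Gg=g-\mu(g),\qquad G(I-K)g=g-g(o).
\tag{6}
$$

*Proof.* The measure $\xi=|K^k(x,\cdot)-\mu|$ has mass at most $2$. By Hölder's inequality and H1(ii),
$$
\xi(V^a)\le2\,\xi(V)^a\le2A\rho^{k\gamma/4}V^a(x).
$$
By concavity, $1-\rho^{\gamma/4}\ge(\gamma/\bar\gamma)(1-\rho^{\bar\gamma/4})$. This proves (5).

Hence the series defining $Gg$ converges in $|\cdot|_a$, with the stated bound, and $K$ may be applied to it term by term. Stopped after $N$ terms, the series for $(I-K)Gg$ and $G(I-K)g$ telescope to
$$
g-K^Ng\qquad\text{and}\qquad g-g(o)-\{K^Ng-K^Ng(o)\}.
$$
Let $N\to\infty$. ∎

Fix $\theta^\star\in\operatorname{argmin}_\Theta f$ and define
$$
D_n=\tfrac12\|\theta_n-\theta^\star\|^2,\qquad
\eta_n=\frac1{m_n}\sum_{k=1}^{m_n}H_{\theta_n}(X_k^n)-\nabla f(\theta_n),\qquad
\bar\theta_n=\Pi_\Theta[\theta_n-\delta_{n+1}\nabla f(\theta_n)].
$$

**Lemma 6.** *For every $n\ge0$,*
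$$
D_{n+1}+R_{n+1}\le D_n+R_n-\delta_{n+1}\langle\bar\theta_n-\theta^\star,\eta_n\rangle+\delta_{n+1}^2\|\eta_n\|^2 .
$$

*Proof.* Convexity and A2 give
$$
f(\theta_{n+1})-f(\theta^\star)\le\langle\nabla f(\theta_n),\theta_{n+1}-\theta^\star\rangle+\tfrac{L_f}2\|\theta_{n+1}-\theta_n\|^2 .
$$
The projection inequality applied to (1) gives
$$
\delta_{n+1}\langle\nabla f(\theta_n)+\eta_n,\theta_{n+1}-\theta^\star\rangle
\le\langle\theta_n-\theta_{n+1},\theta_{n+1}-\theta^\star\rangle
=D_n-D_{n+1}-\tfrac12\|\theta_{n+1}-\theta_n\|^2 .
$$
Since $\delta_{n+1}L_f\le1$, these imply
$$
R_{n+1}-R_n\le D_n-D_{n+1}-\delta_{n+1}\langle\theta_{n+1}-\theta^\star,\eta_n\rangle.
$$
Finally, $\|\theta_{n+1}-\bar\theta_n\|\le\delta_{n+1}\|\eta_n\|$. ∎

### A.2 The supermartingale

Write $K_n,\mu_n,G_n$ for the objects of Lemma 5 at $(\gamma_n,\theta_n)$. Define two real functions on $\mathbb R^d$, which are random only through $\theta_n$:
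$$
h_n=\frac{\delta_{n+1}}{m_n}\langle\bar\theta_n-\theta^\star,H_{\theta_n}\rangle,\qquad w_n=G_nh_n-h_n .
$$
Let $a\in\{1/4,1/2\}$ be such that $\sup_\theta|H_\theta|_a\le1$. Then A1, (6) and $\gamma_n\le\bar\gamma$ give
$$
|h_n|_a\le2M_\Theta\delta_{n+1}/m_n,\qquad|G_nh_n|_a+|w_n|_a\le Cr_n .
\tag{7}
$$
The two error terms are
$$
e_n=2M_\Theta\delta_{n+1}\Psi(\gamma_n)+\delta_{n+1}^2\|\eta_n\|^2,\qquad s_n=|w_{n+1}(Y_{n+1})-w_n(Y_{n+1})| .
$$
Both are $\mathcal G_{n+1}$-measurable, and both are integrable by H1(i).

**Proposition 7.** *For every $n\ge1$,*
$$
\mathbb E[R_n]\le2M_\Theta^2+C(r_0+r_{n-1})+\sum_{k<n}\mathbb E[e_k]+\sum_{k<n-1}\mathbb E[s_k].
\tag{8}
$$
*Suppose moreover that $\sum_n\delta_n=\infty$ and that, for some $p\ge1$ and every minimiser $\theta^\star$,*
$$
\sum_n\mathbb E\big[e_n+s_n+|w_n(Y_n)|^p\big]<\infty .
\tag{9}
$$
*Then conclusions (a) and (b) of Theorem 1 hold almost surely.*

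*Proof.* By (6), $(I-K_n)w_n=K_nh_n-\mu_n(h_n)$. Apply $K_n^{k-1}$ and sum over $1\le k\le m_n$ to get
$$
\sum_{k=1}^{m_n}\{K_n^kh_n-\mu_n(h_n)\}=w_n-K_n^{m_n}w_n .
$$
By A3, $\delta_{n+1}\langle\bar\theta_n-\theta^\star,\eta_n\rangle=\sum_{k=1}^{m_n}\{h_n(X_k^n)-\pi_{\theta_n}(h_n)\}$. The Markov property therefore yields
$$
\mathbb E\big[\delta_{n+1}\langle\bar\theta_n-\theta^\star,\eta_n\rangle\,\big|\,\mathcal G_n\big]
=w_n(Y_n)-\mathbb E[w_n(Y_{n+1})\,|\,\mathcal G_n]+m_n(\mu_n-\pi_{\theta_n})(h_n).
$$
By H1(iii) and (7), the last term is at most $2M_\Theta\delta_{n+1}\Psi(\gamma_n)$ in absolute value. Lemma 6 now gives
$$
\mathbb E\big[D_{n+1}+R_{n+1}-w_n(Y_{n+1})-e_n\,\big|\,\mathcal G_n\big]\le D_n+R_n-w_n(Y_n).
\tag{10}
$$
Since $w_n(Y_{n+1})\le w_{n+1}(Y_{n+1})+s_n$, the process
$$
S_n=D_n+R_n-w_n(Y_n)-\sum_{k<n}(e_k+s_k)
$$
is a $(\mathcal G_n)$-supermartingale.

To obtain (8), combine $\mathbb E[S_{n-1}]\le\mathbb E[S_0]$ with (10) at index $n-1$. Then use $D_n\ge0$, $D_0\le2M_\Theta^2$, and the bound $\mathbb E|w_0(Y_0)|+\mathbb E|w_{n-1}(Y_n)|\le C(r_0+r_{n-1})$, which follows from (7) and H1(i).

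Now assume (9). We have $S_n^-\le|w_n(Y_n)|+\sum_k(e_k+s_k)$, so $\sup_n\mathbb E[S_n^-]<\infty$ and $S_n$ converges almost surely. Condition (9) also implies that $\sum_k(e_k+s_k)<\infty$ and $w_n(Y_n)\to0$ almost surely. Hence $D_n+R_n$ has a finite limit. As $D_n\ge0$ and $R_n$ is non-decreasing, both $R_n$ and $D_n$ have finite limits. This proves (b).

For (a), let $Q$ be a countable dense subset of $\operatorname{argmin}_\Theta f$. Almost surely, $R_\infty<\infty$ and $\|\theta_n-\theta^\star\|$ converges for every $\theta^\star\in Q$. Fix such an outcome. Since $\sum_n\delta_n=\infty$, we have $\liminf_nf(\theta_n)=\min_\Theta f$. By compactness, a subsequence of $(\theta_n)$ converges to a minimiser $\theta_\infty$. For each $\theta^\star\in Q$, the limit of $\|\theta_n-\theta^\star\|$ must equal $\|\theta_\infty-\theta^\star\|$. Thus
$$
\limsup_n\|\theta_n-\theta_\infty\|\le2\inf_{\theta^\star\in Q}\|\theta_\infty-\theta^\star\|=0 .
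$$
This proves (a). ∎

### A.3 Proof of Theorems 1 and 2

By (7), H1(i) and the triangle inequality,
$$
\mathbb E|w_n(Y_n)|\le Cr_n,\qquad\mathbb E[s_n]\le C(r_n+r_{n+1}).
\tag{11}
$$

To bound $e_n$, put $\bar H_n=H_{\theta_n}-\mu_n(H_{\theta_n})$. For $1\le j\le k\le m_n$, the Markov property and (5) give
$$
\mathbb E\langle\bar H_n(X_j^n),\bar H_n(X_k^n)\rangle
=\mathbb E\langle\bar H_n(X_j^n),K_n^{k-j}\bar H_n(X_j^n)\rangle
\le4A^2\bar V\rho^{(k-j)\gamma_n/4}.
$$
Summing over all pairs, we get $\mathbb E\|\sum_{k=1}^{m_n}\bar H_n(X_k^n)\|^2\le Cm_n/\gamma_n$. By H1(iii), $\eta_n$ differs from $m_n^{-1}\sum_{k=1}^{m_n}\bar H_n(X_k^n)$ by at most $\Psi(\gamma_n)$ in norm. Therefore
$$
\mathbb E[e_n]\le2M_\Theta\delta_{n+1}\Psi(\gamma_n)+2\delta_{n+1}^2\Psi(\gamma_n)^2+C\delta_{n+1}r_n .
\tag{12}
$$

Inserting (11) and (12) in (8) proves Theorem 2. Under the hypotheses of Theorem 1, all these bounds are summable. So (9) holds with $p=1$, and Proposition 7 proves Theorem 1. ∎

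### A.4 Proof of Theorems 3 and 4

The estimates below are pathwise until expectations are taken in (15). Put $Z_n=V^{1/4}(Y_{n+1})\ge1$. Since $m_n=1$ and $|H_\theta|_{1/4}\le1$,
$$
\|\eta_n\|\le CZ_n,\qquad\|\theta_{n+1}-\theta_n\|\le\delta_{n+1}Z_n,\qquad\|\bar\theta_{n+1}-\bar\theta_n\|\le C\delta_{n+1}Z_n .
$$
The third bound follows from the second, because $\|\bar\theta_j-\theta_j\|\le\delta_{j+1}\sup_\Theta\|\nabla f\|$ and $\delta_{n+2}\le\delta_{n+1}$.

Changing the three factors of $h_n=\delta_{n+1}\langle\bar\theta_n-\theta^\star,H_{\theta_n}\rangle$ one at a time, and using A4 for the last, we obtain
$$
|h_{n+1}-h_n|_{1/2}\le C(\delta_{n+1}-\delta_{n+2}+\delta_{n+1}^2)Z_n .
\tag{13}
$$

Let $u_n=G_nh_n$. By the first identity in (6), applied at $n$ and at $n+1$,
$$
(I-K_n)(u_{n+1}-u_n)=h_{n+1}-h_n+(K_{n+1}-K_n)u_{n+1}+c_n,
$$
where $c_n$ does not depend on $x$. Apply $G_n$ to both sides. It annihilates $c_n$, and $u_{n+1}-u_n$ vanishes at $o$. The second identity in (6) thus gives
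$$
u_{n+1}-u_n=G_n\big[h_{n+1}-h_n+(K_{n+1}-K_n)u_{n+1}\big].
\tag{14}
$$

By H2, and by (7) with $a=1/4$,
$$
|(K_{n+1}-K_n)u_{n+1}|_{1/2}\le\lambda_nZ_n|u_{n+1}|_{1/4}\le C\lambda_nZ_n\,\delta_{n+1}/\gamma_{n+1}.
$$
Insert this and (13) in (14), and use the bound in (6) with $a=1/2$. Since $w_n=u_n-h_n$, we get $|w_{n+1}-w_n|_{1/2}\le Cq_nZ_n$. In particular, $s_n\le Cq_nV^{3/4}(Y_{n+1})$.

We also have $|w_n(Y_n)|^4\le Cr_n^4V(Y_n)$ by (7), and $\delta_{n+1}^2\le\bar\gamma q_n$. Hence H1(i) gives
$$
\mathbb E[e_n]\le2M_\Theta\delta_{n+1}\Psi(\gamma_n)+Cq_n,\qquad\mathbb E[s_n]\le Cq_n,\qquad\mathbb E|w_n(Y_n)|^4\le Cr_n^4 .
\tag{15}
$$

Inserting (15) in (8) proves Theorem 4. Under (2) and (4), condition (9) holds with $p=4$, and Proposition 7 gives (a) and (b).

It remains to check that (3) implies (4). Let $c$ be the supremum in (3). Since $\gamma_{n+1}\le\gamma_n\le\bar\gamma$,
$$
q_n\le(1+c)\bar\gamma\,r_n^2+\delta_{n+1}\lambda_n/\gamma_{n+1}^2 .
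$$
The right-hand side is summable by (3), and $\sum_nr_n^2<\infty$ implies $\sum_nr_n^4<\infty$. This proves Theorem 3. ∎

## Appendix B. Assumption H2 at equal step sizes

This example is not used in the proofs. It shows that Theorem 3 would be false if H2 were imposed only for $\gamma_2<\gamma_1$.

Take $d=1$, $\Theta=[-1,1]$, $f=0$, $V=1$ and $H_\theta(x)=\Pi_\Theta(x)$, and let $\pi_\theta$ be the point mass at $0$. Let $\gamma_n$ be constant and $\delta_n=1/(n+1)$. Since $\sum_n\delta_n=\infty$, we can choose $t_0$ and nonzero numbers $x_n\in[-1,1]$, with $x_{n+1}\ne x_n$, so that the points defined by $t_{n+1}=t_n-\delta_{n+1}x_{n+1}$ are distinct, stay in $\Theta$ and do not converge.

Let $K_{\gamma,\theta}$ move $x$ to $x_{n+1}$ if $(\theta,x)=(t_n,x_n)$ for some $n$, and to $0$ otherwise. Each kernel reaches $0$ in at most two steps and stays there, so H1 holds with $\Psi=0$. For $\gamma_2<\gamma_1$, the inequality in H2 holds with $\Lambda_1=2\cdot\mathbf 1_{\{\gamma_1\ne\gamma_2\}}$ and $\Lambda_2=0$. Then $\lambda_n=0$, so (2) and (3) hold. Yet the algorithm with $m_n=1$ started at $(t_0,x_0)$ has $\theta_n=t_n$, which does not converge.
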